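# Primal-Dual Splitting with Finitely Many Constraints: an O(1/k) Last-Iterate Rate for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

We study the primal-dual splitting algorithm, with or without alternated inertial step, for minimizing $f(x)+h(x)+g(Lx-r)$ over a real Hilbert space, where $f,g,h$ are convex and $h$ is smooth. Under the usual strict step size condition, the optimality residual of the last iterate is known to be $o(1/\sqrt k)$. We prove that, if $L$ takes values in $\mathbb R^d$, it is $O(1/k)$ for almost every $r$ for which a saddle point exists. No growth condition is assumed. Outside a set of $r$ of prescribed small measure, the constant is independent of the primal dimension. For exceptional $r$, the rate $o(1/\sqrt k)$ cannot be improved. For $L^1$-optimal control with regular switching and a Lipschitz initial control, the $L^1$ error, the Lagrangian gap and the residual have exact orders $k^{-1}$, $k^{-2}$ and $k^{-3/2}$. The upper bounds hold uniformly on fine meshes, up to the discretization error.

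**Keywords:** Primal-dual splitting algorithm, alternated inertial term, last iterate, convergence rate, maximum hands-off control, Hilbert space.

**2010 Mathematics Subject Classification:** Primary 90C25; Secondary 47H05, 47J25, 49M29.

## 1. Introduction

Many splitting methods owe their convergence to Fejér monotonicity [1, Chapter 5]. An important example is the primal-dual splitting algorithm of Chambolle and Pock [5], Condat [6] and Vũ [22] for the convex problem

$$\min_{x\in\mathcal H}\ \{f(x)+h(x)+g(Lx-r)\}. \tag{1}$$

Matsushita [16] combined this algorithm with the alternated inertial step of Iutzeler and Hendrickx [12] and proved weak convergence. He then compared speeds numerically on an $\ell^1$ optimal control problem [17] with a thousand variables and two equality constraints. This leads to the question of how fast the iterates converge when the variables are many, or infinitely many, and the constraints are few.

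The general theory gives a pessimistic answer. The averages of the iterates have a gap of order $1/k$ [5], but for the last iterate the residual is only $o(1/\sqrt k)$, and the exponent is sharp [7, 15]. Anchoring and related corrections give $O(1/k)$ or $o(1/k)$ [3, 14], at the price of changing the algorithm. Faster rates for the unmodified iteration are available under error bounds in both the primal and the dual variable [2, 15], or under nondegeneracy conditions for particular classes of problems [13]. For restarted variants, see [23]. For Douglas-Rachford splitting, a residual of order $o(1/k)$ is known when one function is smooth and the step is small [8]. For bang-bang control, rates have been proved for gradient projection [19] and for Bregman iterations [18].

We show that growth in the dual variable alone removes the loss of a square root. When the dual space is finite-dimensional, this growth holds almost everywhere. Our main contributions are as follows:

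- If the dual function has quadratic growth, the last iterate has residual $O(1/k)$. If the primal Lagrangian gap also has growth of order $q>2$, the residual is $O(k^{-(q-1)/(q-2)})$ (Theorem 3.7).
- If $L$ takes values in $\mathbb R^d$, the rate $O(1/k)$ holds for almost every $r$ admitting a saddle point. For $r$ uniformly distributed in a cube of side $\delta$, with probability $1-\eta$ the residual is at most a constant times $R(1+d^2R/(\eta\delta))/k$, provided the initial point and a saddle point have norm at most $R$ (Theorem 4.2). The dependence on $\delta$ is sharp, and exceptional $r$ exist (Example 4.4 and Proposition 4.5).
- For $L^1$-optimal control with regular switching, we obtain mesh-independent bounds. They are sharp for the undiscretized problem with a Lipschitz initial control, for every admissible choice of inertia (Theorem 5.3). For a class of analytic systems, almost every reachable target is regular (Proposition 5.4).

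The main new step is Lemma 3.5. Along the gradient flow of a saddle function, its derivative is the difference of the squared dual and primal speeds, an observation going back to Brayton and Moser [4]. We combine a discrete form of this identity with a summation by parts in the dual variable. As a result, the slow term in the residual bound involves only the dual error. Generic quadratic growth is due to Drusvyatskiy and Lewis [10], and we need a quantitative version of it. The probabilistic statement is in the spirit of smoothed analysis [21].

Section 2 fixes the notation, and Section 3 contains the general rates. Section 4 treats finitely many constraints, Section 5 treats the control problem, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces, and $\mathcal H\times\mathcal G$ has the product inner product. We write $\Gamma(\mathcal H)$ for the proper, convex, lower semicontinuous functions on $\mathcal H$. The symbols $\partial f$, $f^*$ and $\operatorname{prox}_f$ denote the subdifferential, conjugate and proximal mapping of $f$. The indicator function of a set $S$ is $i_S$, and the Lebesgue measure of a set $E$ is $|E|$.

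If $h$ is convex with a $\beta^{-1}$-Lipschitz gradient, then [1, Chapter 18]

$$\beta\|\nabla h(x)-\nabla h(x')\|^2\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle. \tag{2}$$

We also use the Hardy-Littlewood inequality [20, Theorem 7.4]. If $\nu$ is a finite positive Borel measure on $\mathbb R$ and $s>0$, then

$$\big|\{t:\ \nu((t-u,t+u))>2su\text{ for some }u>0\}\big|\le 3\nu(\mathbb R)/s. \tag{3}$$

## 3. Primal-dual splitting algorithm and convergence results

**Problem 3.1.** *Let $f\in\Gamma(\mathcal H)$ and $g\in\Gamma(\mathcal G)$. Let $h:\mathcal H\to\mathbb R$ be convex with a $\beta^{-1}$-Lipschitz gradient, let $L:\mathcal H\to\mathcal G$ be bounded and linear, and let $r\in\mathcal G$. Solve* (1).

The Lagrangian and the associated monotone operator are

$$\mathcal L(x,v)=f(x)+h(x)+\langle Lx-r,v\rangle-g^*(v),$$
$$A(x,v)=(\partial f(x)+\nabla h(x)+L^*v)\times(\partial g^*(v)+r-Lx).$$

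The saddle points of $\mathcal L$ are the zeros of $A$. If $w=(w^x,w^v)\in A(x,v)$, then for $x'\in\operatorname{dom}f$ and $v'\in\operatorname{dom}g^*$,

$$\begin{aligned}\mathcal L(x',v)&\ge\mathcal L(x,v)+\langle w^x,x'-x\rangle,\\ \mathcal L(x,v')&\le\mathcal L(x,v)-\langle w^v,v'-v\rangle.\end{aligned} \tag{4}$$

In this section, $z^*=(x^*,v^*)$ is a saddle point and $\mathcal L^*=\mathcal L(z^*)$. The *Lagrangian gap* is $F(x)=\mathcal L(x,v^*)-\mathcal L^*\ge0$.

**Algorithm 3.2.** *Given $z_0\in\mathcal H\times\mathcal G$, define $z_k=(x_k,v_k)$ and $\bar z_k=(\bar x_k,\bar v_k)$ by*

$$\begin{cases}\bar z_k=\begin{cases}z_k&(\text{if }k\text{ is even})\\ z_k+\gamma_k(z_k-z_{k-1})&(\text{if }k\text{ is odd})\end{cases}\\ x_{k+1}=\operatorname{prox}_{\tau f}\big(\bar x_k-\tau(L^*\bar v_k+\nabla h(\bar x_k))\big)\\ v_{k+1}=\operatorname{prox}_{\sigma g^*}\big(\bar v_k+\sigma(L(2x_{k+1}-\bar x_k)-r)\big).\end{cases}$$

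This is the algorithm of [16, Corollary 6.9] for Problem 3.1. For $\gamma_k\equiv0$ it is that of [5, 6, 22].

**Assumption 3.3.** *We have $\tau,\sigma>0$, $\|L\|\le\ell$, and*

$$\alpha:=\min\{\tau^{-1},\sigma^{-1}\}(1-\ell\sqrt{\tau\sigma})>0,\qquad 0\le\gamma_k\le\bar\gamma<1-\frac1{2\alpha\beta}.$$

These are the conditions of [16], with a uniform bound on $\gamma_k$. If $h=0$, then $\beta$ is arbitrary, and it suffices that $\tau\sigma\ell^2<1$ and $\bar\gamma<1$. Assumption 3.3 is in force throughout. The letter $C$ denotes positive constants that depend only on $\tau,\sigma,\ell,\beta,\bar\gamma$.

As in [11, 22], put $V(x,v)=(x/\tau-L^*v,\ v/\sigma-Lx)$ and $\langle z,z'\rangle_V=\langle z,Vz'\rangle$. Then

$$\alpha\|z\|^2\le\|z\|_V^2\le2(\|x\|^2/\tau+\|v\|^2/\sigma). \tag{5}$$

Define

$$y_k=(a_k,b_k)=\bar z_k-z_{k+1},\qquad \rho_k=\|y_k\|_V,\qquad u_k=(\nabla h(x_{k+1})-\nabla h(\bar x_k),0).$$

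The optimality conditions of the proximal steps give

$$w_{k+1}:=Vy_k+u_k\in A(z_{k+1}). \tag{6}$$

We call the computable vector $w_k$ the *residual* of $z_k$. With $\lambda_k=1+\gamma_{k+1}$ for even $k$ and $\lambda_k=1$ for odd $k$, we have

$$\bar z_{k+1}=\bar z_k-\lambda_ky_k,\qquad 1\le\lambda_k\le1+\bar\gamma. \tag{7}$$

The next lemma is a variant of standard estimates [7, 22].

**Lemma 3.4.** *Put $\xi_k=\|y_k-y_{k-1}\|+\|u_k\|$. Then the following hold:*

(i) *$\|z_k-z^*\|+\rho_0\le C\|z_0-z^*\|$ for all $k$, and $\sum_k\rho_k^2<\infty$.*

(ii) *$\{\rho_k\}$ is nonincreasing, $\|w_{k+1}\|\le C\rho_k$, and $\sum_{k>m}\xi_k^2\le C\rho_m^2$ for all $m\ge0$.*

**Proof.** Let $T$ be the mapping $\bar z_k\mapsto z_{k+1}$. For two points $z,z'$, put

$$y=(z-Tz)-(z'-Tz'),\qquad s=\langle\nabla h(x)-\nabla h(x'),x-x'\rangle.$$

The vector $V(z-Tz)-(\nabla h(x),0)$ belongs to the value at $Tz$ of the monotone operator $A-(\nabla h,0)$. Hence (2) and (5) give

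$$\langle y,z-z'\rangle_V\ge\|y\|_V^2+s-\sqrt{s/(\alpha\beta)}\,\|y\|_V\ge\theta\|y\|_V^2+\kappa s. \tag{8}$$

Here $\theta=1-1/(4\alpha\beta(1-\kappa))$, and we choose $\kappa\in(0,1)$ so small that $2\theta>1+\bar\gamma$.

Taking $z=\bar z_k$ and $z'=z^*$ yields, for $\lambda\in\{1,\lambda_k\}$,

$$\|\bar z_k-\lambda y_k-z^*\|_V^2\le\|\bar z_k-z^*\|_V^2-\lambda(2\theta-\lambda)\rho_k^2.$$

This proves (i). Next take $z=\bar z_k$ and $z'=\bar z_{k+1}$, and denote the corresponding $s$ by $s_k$. By (7) and (8),

$$\rho_k^2-\rho_{k+1}^2\ge\Big(\frac{2\theta}{\lambda_k}-1\Big)\|y_{k+1}-y_k\|_V^2+\frac{2\kappa}{\lambda_k}s_k.$$

The point $x_{k+1}$ lies on the segment $[\bar x_k,\bar x_{k+1}]$. Thus (2) and the monotonicity of $\nabla h$ give $\beta\|u_k\|^2\le s_k$. Summing, and using $\|u_k\|\le\|a_k\|/\beta$ in (6), proves (ii). □

In particular, $\|w_k\|=o(1/\sqrt k)$.

### 3.1. Convergence analysis

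**Lemma 3.5.** *For every $m\ge1$,*

$$m\rho_{2m}^2\le4\big(\mathcal L(z_{m+1})-\mathcal L(z_{2m+1})\big)+C\sqrt m\,\rho_m\Big(\rho_m+\max_{m<k\le2m+1}\|v_k-v^*\|\Big).$$

**Proof.** Let $k\ge1$. We bound $\mathcal L(x_k,v_{k+1})$ from below by (4) at $z_{k+1}$, and from above by (4) at $z_k$. This gives

$$\mathcal L(z_k)-\mathcal L(z_{k+1})\ge\langle w_{k+1}^x,x_k-x_{k+1}\rangle-\langle w_k^v,v_k-v_{k+1}\rangle.$$

By (7),

$$z_k-z_{k+1}=\lambda_{k-1}y_k-(\lambda_{k-1}-1)(y_k-y_{k-1}).$$

By (6), $w_{k+1}^x$ and $w_k^v$ differ by at most $C\xi_k$ from $a_k/\tau-L^*b_k$ and $b_k/\sigma-La_k$, respectively. On substitution, the terms $\langle La_k,b_k\rangle$ cancel, and we obtain

$$\mathcal L(z_k)-\mathcal L(z_{k+1})\ge\lambda_{k-1}\Big(\frac{\|a_k\|^2}\tau-\frac{\|b_k\|^2}\sigma\Big)-C\xi_k(\|y_k\|+\xi_k).$$

By Young's inequality, the right side is at least

$$\tfrac12\big(\|a_k\|^2/\tau+\|b_k\|^2/\sigma\big)-C(\|b_k\|^2+\xi_k^2).$$

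It follows from (5) that

$$\rho_k^2\le4\big(\mathcal L(z_k)-\mathcal L(z_{k+1})\big)+C(\|b_k\|^2+\xi_k^2). \tag{9}$$

Put $e_k=\bar v_k-v^*$, so that $e_k-e_{k+1}=\lambda_kb_k$. Summation by parts and Lemma 3.4(ii) give

$$\begin{aligned}\sum_{k=m+1}^{2m}\|b_k\|^2&\le\sum_{k=m+1}^{2m}\langle b_k,e_k-e_{k+1}\rangle\\&=\langle b_m,e_{m+1}\rangle-\langle b_{2m},e_{2m+1}\rangle+\sum_{k=m+1}^{2m}\langle b_k-b_{k-1},e_k\rangle\\&\le C\sqrt m\,\rho_m\max_{m<k\le2m+1}\|e_k\|.\end{aligned}$$

Since $\bar v_k=v_k-(\lambda_{k-1}-1)b_{k-1}$, we have $\|e_k\|\le\|v_k-v^*\|+C\rho_m$ for $k>m$. Now sum (9) over $m<k\le2m$ and use Lemma 3.4(ii). □

Fix $B>0$ with $\|z_k-z^*\|\le B$ for all $k\ge0$. The tolerance $\varepsilon\ge0$ below will account for discretization.

**Assumption 3.6.** *We consider the following conditions, where $M,N>0$ and $q>2$.*

(A1) *For all $v\in\operatorname{dom}g^*$ with $\|v-v^*\|\le B$,*
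$$\inf_{\|x-x^*\|\le B}\mathcal L(x,v)\le\mathcal L^*-\|v-v^*\|^2/M+\varepsilon.$$

(A2) *For all $x\in\operatorname{dom}f$ with $\|x-x^*\|\le B$,*
$$\|x-x^*\|^q\le N(F(x)+\varepsilon).$$

**Theorem 3.7.** *The following hold for all $k\ge1$.*

(i) *If* (A1) *holds with $\varepsilon=0$, then $\|w_k\|\le C(1+M)B/k$.*

(ii) *If* (A1) *and* (A2) *hold, then*
$$\|w_k\|^2\le K\big(k^{-2(q-1)/(q-2)}+\varepsilon/k\big),$$
$$\|v_k-v^*\|^2+F(x_k)\le K\big(k^{-q/(q-2)}+\varepsilon\big),$$
*where $K$ depends only on $B,M,N,q$ and the parameters in Assumption* 3.3.

**Proof.** We first bound the errors by the residual. By (4) and $\mathcal L(x^*,v_k)\le\mathcal L^*$,

$$F(x_k)-\|w_k\|\|v_k-v^*\|\le\mathcal L(z_k)-\mathcal L^*\le\|w_k\|\|x_k-x^*\|. \tag{10}$$

Apply (A1) at $(v_k+v^*)/2$. The infimum is attained at some $x'$, by weak compactness. Concavity in $v$ gives

$$\mathcal L(x',v_k)+\mathcal L(x',v^*)\le2\mathcal L^*-\frac{\|v_k-v^*\|^2}{2M}+2\varepsilon.$$

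Bounding $\mathcal L(x',v_k)$ from below by (4) and (10), we obtain

$$\begin{aligned}&\frac{\|v_k-v^*\|^2}{2M}+F(x_k)+F(x')\\&\qquad\le\|w_k\|\big(\|v_k-v^*\|+\|x_k-x^*\|+\|x'-x^*\|\big)+2\varepsilon.\end{aligned} \tag{11}$$

In case (i), (10) and (11) give

$$|\mathcal L(z_k)-\mathcal L^*|\le B\|w_k\|,\qquad \|v_k-v^*\|^2\le6MB\|w_k\|.$$

Since $\|w_k\|\le C\rho_m$ for $k>m$, Lemma 3.5 yields

$$\rho_{2m}^2\le C\Big(\frac{B\rho_m}m+\rho_m^{3/2}\sqrt{\frac{MB}m}+\frac{\rho_m^2}{\sqrt m}\Big).$$

By Young's inequality, there is $m_0\le C$ such that

$$\rho_{2m}^2\le2^{-s-1}\rho_m^2+\chi(m)\qquad(m\ge m_0), \tag{12}$$

with $s=2$ and $\chi(m)=C((1+M)B/m)^2$.

In case (ii), put $q'=q/(q-1)$ and $Y=\|v_k-v^*\|^2+F(x_k)+F(x')+\varepsilon$. By (11) and (A2),

$$Y\le K\big(\|w_k\|(Y^{1/2}+Y^{1/q})+\varepsilon\big).$$

Young's inequality and $\|w_k\|\le CB$ imply $Y\le K(\|w_k\|^{q'}+\varepsilon)$. Together with (10) and (A2), this gives

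$$\|v_k-v^*\|^2+F(x_k)+|\mathcal L(z_k)-\mathcal L^*|\le K(\|w_k\|^{q'}+\varepsilon). \tag{13}$$

Lemma 3.5 now yields

$$\rho_{2m}^2\le K\Big(\frac{\rho_m^{q'}+\varepsilon}m+\rho_m\sqrt{\frac{\rho_m^{q'}+\varepsilon}m}+\frac{\rho_m^2}{\sqrt m}\Big).$$

Since $q'<2$, Young's inequality again gives (12), now with $m_0\le K$ and

$$s=\frac2{2-q'}=\frac{2(q-1)}{q-2},\qquad\chi(m)=K(m^{-s}+\varepsilon/m).$$

In both cases $\chi(2m)\ge2^{-s}\chi(m)$, so that

$$\frac{\rho_{2m}^2}{\chi(2m)}\le\frac12\,\frac{\rho_m^2}{\chi(m)}+2^s\qquad(m\ge m_0).$$

As $\rho_{m_0}\le CB$, the ratio $\rho_m^2/\chi(m)$ is bounded along $m=2^jm_0$, by $C$ in case (i) and by $K$ in case (ii). Monotonicity of $\{\rho_m\}$ extends the bound to all $m$, and the estimates for $w_k$ follow. The last estimate follows from (13) and $(\varepsilon/k)^{q'/2}\le\varepsilon+k^{-q/(q-2)}$. □

**Remark 3.8.**

- By (10), $F(x_k)\le2B\|w_k\|$. For equality constraints, that is, $g=i_{\{0\}}$, we have $w_k^v=r-Lx_k$, and the objective error equals $F(x_k)+\langle v^*,w_k^v\rangle$. Thus the constraint violation and the objective error are both $O(\|w_k\|)$.
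- Part (i) requires neither a unique primal solution nor strong convergence of $\{x_k\}$. It applies whenever $g$ has a Lipschitz gradient, since then $g^*$ is strongly convex and $x=x^*$ verifies (A1).

## 4. Finitely many constraints and convergence results

In this section $\mathcal G=\mathbb R^d$. We fix $f,g,h,L$ and let $r$ vary. A *cube* has sides parallel to the axes.

**Lemma 4.1.** *Let $B,M>0$ and let $Q\subset\mathbb R^d$ be a cube of side $\delta$. There is a measurable set $E\subset Q$ with*

$$|E|\le96\,d^2B\,\delta^{d-1}/M$$

*such that, for $r\in Q\setminus E$, every saddle point with $\|z^*\|\le B/2$ satisfies* (A1) *with $\varepsilon=0$.*

**Proof.** Write $\mathcal L_r$ for the Lagrangian and define

$$\psi(r)=\sup_{v\in\operatorname{dom}g^*,\ \|v\|\le2B}\ \inf_{\|x\|\le B/2}\mathcal L_r(x,v).$$

If $\mathcal L_r$ has a saddle point with $\|z^*\|\le B/2$, then $\psi(r)=\mathcal L^*$ and $-v^*\in\partial\psi(r)$. We may assume that this happens for some $r$. Then $\psi$ is finite, convex and $2B$-Lipschitz on $\mathbb R^d$, being a supremum of affine functions with slopes of norm at most $2B$.

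Let $\mu=M/(4d)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Let $E_i$ be the set of $r\in Q$ such that

$$\psi(r+t\mathbf e_i)+\psi(r-t\mathbf e_i)-2\psi(r)>\mu t^2\quad\text{for some }t>0.$$

This set is relatively open. On a line parallel to $\mathbf e_i$, the second derivative of $\psi$ is a positive measure $\nu$ of mass at most $4B$. The second difference above is at most $t\,\nu((r_i-t,r_i+t))$. By (3) and Fubini's theorem, $|E_i|\le24B\delta^{d-1}/\mu$. Hence $E=\bigcup_iE_i$ has the required measure.

Let $r\in Q\setminus E$, and let $z^*$ be a saddle point with $\|z^*\|\le B/2$. The function

$$P(u)=\psi(r+u)-\mathcal L^*+\langle v^*,u\rangle$$

is convex and nonnegative, and it satisfies $P(\pm t\mathbf e_i)\le\mu t^2$. Every $u$ is a convex combination of the points $\pm\|u\|_1\mathbf e_i$. Therefore $P(u)\le\mu\|u\|_1^2\le M\|u\|^2/4$.

For $v\in\operatorname{dom}g^*$ with $\|v-v^*\|\le B$, it follows that

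$$\inf_{\|x\|\le B/2}\mathcal L_r(x,v)\le\psi(r+u)+\langle u,v\rangle\le\mathcal L^*+\langle u,v-v^*\rangle+\frac M4\|u\|^2.$$

Take $u=-2(v-v^*)/M$. Since $\|x\|\le B/2$ implies $\|x-x^*\|\le B$, we obtain (A1). □

**Theorem 4.2.** *In Problem* 3.1, *suppose that $\mathcal G=\mathbb R^d$. Then the following hold.*

(i) *There is a Lebesgue null set $Z\subset\mathbb R^d$, depending only on $f,g,h,L$, with the following property. If $r\notin Z$ and a saddle point exists, then Algorithm* 3.2 *satisfies*
$$\|w_k\|=O(1/k)$$
*for every initial point and all parameters obeying Assumption* 3.3.

(ii) *Let Assumption* 3.3 *hold, let $R>0$ and $\eta\in(0,1)$, and let $Q$ be a cube of side $\delta$. There is $E\subset Q$ with $|E|\le\eta|Q|$ such that*
$$\|w_k\|\le\frac{CR}k\Big(1+\frac{d^2R}{\eta\delta}\Big)\qquad(k\ge1)$$
*whenever $r\in Q\setminus E$, $\|z_0\|\le R$, and there is a saddle point of norm at most $R$.*

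**Proof.** For (ii), Lemma 3.4(i) lets us take $B=CR\ge2R$. Apply Lemma 4.1 with $M=96d^2B/(\eta\delta)$, and then Theorem 3.7(i).

For (i), fix a positive integer $B$ and a unit cube of the integer grid. The intersection over $M\in\mathbb N$ of the sets in Lemma 4.1 is null. Let $Z$ be the union of these intersections over all such $B$ and cubes. Given $r\notin Z$ and a run of the algorithm, choose an integer

$$B\ge\max\{2\|z^*\|,\ \sup_k\|z_k-z^*\|\}.$$

Then (A1) holds for some $M$ with $\varepsilon=0$, and Theorem 3.7(i) applies. □

**Remark 4.3.** The constant in (ii) does not depend on $\dim\mathcal H$ or on any condition number of $f$ or $g$. In (i), it is enough to assume that (1) has a minimizer with finite value. Indeed, a multiplier then exists when $r$ is interior to the convex set $L(\operatorname{dom}f)-\operatorname{dom}g$, whose boundary is null.

### 4.1. Sharpness

In this subsection, $d=1$, $h=0$, $g=i_{\{0\}}$, $\tau=\sigma=1$ and $\gamma_k\equiv0$. We begin with the usual rotation example.

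**Example 4.4.** Let $\mathcal H=\mathbb R$, $f=0$ and $L=\omega\in(0,1/2]$. Then $z^*=(r/\omega,0)$, and each step multiplies $z_k-z^*$ by

$$G_\omega=\begin{pmatrix}1&-\omega\\\omega&1-2\omega^2\end{pmatrix}=(I+V^{-1}S)^{-1},\qquad S=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}.$$

The matrix $V^{-1}S$ is skew-adjoint for $\langle\cdot,\cdot\rangle_V$ and has determinant $\omega^2/(1-\omega^2)$. In this inner product, $G_\omega$ is therefore $\cos\vartheta$ times a rotation through $\vartheta=\arcsin\omega$. Hence

$$\rho_k=\omega(1-\omega^2)^{k/2}\|z_0-z^*\|_V.$$

Take $z_0=(0,1)$, $\delta=\omega$ and $k=\lfloor\omega^{-2}\rfloor$. For every $r\in[0,\delta]$ we have $\|z^*\|\le1$ and $\|w_{k+1}\|\ge c/(\delta k)$, with an absolute constant $c>0$. Thus the factor $1/\delta$ in Theorem 4.2(ii) is necessary.

The null set in Theorem 4.2(i) cannot be removed either.

**Proposition 4.5.** *Let $\{\kappa_k\}$ be a positive sequence tending to zero. There are a Lipschitz convex function $f$ on $\ell^2$ and a functional $L$ with $\|L\|<1$ such that, for $r=0$ and $z_0=0$, a saddle point exists and*

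$$\|w_{k+1}\|\ge\kappa_k/\sqrt k\quad\text{for infinitely many }k.$$

**Proof.** We construct numbers $0<\omega_n\le4^{-n}$ and closed intervals $[-1,1]=I_0\supset I_1\supset\cdots$ of positive length. We then set

$$Lx=\sum_{n\ge1}\omega_nx(n),\qquad f(x)=\sum_{n\ge1}\max_{v\in I_n}\big(-v\omega_nx(n)\big).$$

Here $\|L\|<0.3$, and $(0,v)$ is a saddle point for every $v\in\bigcap_nI_n$.

The proximal step subtracts from $x(n)-\omega_nv$ its projection onto $-\omega_nI_n$. This has two consequences. First, a zero coordinate $x(n)$ remains zero as long as $v\in I_n$. Second, each $z_k$ and $\rho_k$ depends continuously on the $\ell^2$ sequences $(\omega_n)$, $(\omega_n\min I_n)$ and $(\omega_n\max I_n)$.

Suppose that $n\ge0$ coordinates have been chosen, and put $\omega_j=0$ for $j>n$. Suppose also that this truncated problem satisfies

$$\rho_k>2\kappa_k/\sqrt k \tag{14}$$

at $n$ times $k_1<\dots<k_n$. Its iterates stay in a finite-dimensional space and converge to a saddle point. This point has the form $(0,v^\circ)$ with $v^\circ\in I_n$. Indeed, for $v$ interior to $I_n$, the function $\mathcal L(\cdot,v)$ has the unique minimizer $0$ in the first $n$ coordinates. For $n=0$ we have $v^\circ=0$.

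Put $\Delta=|I_n|/4$. Choose $c$ with $|c-v^\circ|=\Delta$ and $[c-\Delta,c+\Delta]\subset I_n$. Fix $m>k_n$ (any $m\ge1$ if $n=0$) with $\|z_m-(0,v^\circ)\|<\Delta/10$. Now add a coordinate with $\omega_{n+1}=\omega$ and, provisionally, $I_{n+1}=\{c\}$. For small $\omega$, the last inequality and the $n$ inequalities (14) persist.

Compare $\{z_k\}_{k\ge m}$ with the orbit $\{z_k'\}_{k\ge m}$ of the new problem starting at

$$z_m'=(0,\ c+0.9(v^\circ-c)).$$

By (8), $T$ is nonexpansive for $\|\cdot\|_V$, so $\|z_k-z_k'\|_V\le\Delta/4$ for $k\ge m$. Along the comparison orbit, the first $n$ coordinates remain zero, and $(x'(n+1),v'-c)$ evolves by $G_\omega$. This follows by induction, because that evolution gives $|v_k'-c|\le0.9\Delta(1-\omega^2)^{-1/2}\le\Delta$.

Let $k=m+\lceil\omega^{-2}\rceil$ and $j=\lceil\pi/\arcsin\omega\rceil$. As $\omega\to0$, Example 4.4 gives

$$\|z_{k+j}'-z_k'\|_V\to1.8\,e^{-1/2}\Delta>\Delta,\qquad j/\sqrt k\to\pi.$$

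For small $\omega$, therefore, $j\rho_k\ge\|z_{k+j}-z_k\|_V\ge\Delta/2$, and $\rho_k\ge\Delta/(7\sqrt k)$. Taking $\omega$ still smaller gives (14) at $k_{n+1}:=k$. Finally, enlarge $I_{n+1}$ to a subinterval of $I_n$ of positive length, so short that all $n+1$ inequalities persist.

Letting $n\to\infty$ and using continuity, we obtain $\rho_k\ge2\kappa_k/\sqrt k$ at every $k=k_n$. Since $\|w_{k+1}\|=\|Vy_k\|\ge\rho_k/2$, the proof is complete. □

## 5. $L^1$-optimal control and convergence results

**Problem 5.1.** *Let $\varphi\in C^1([0,1];\mathbb R^d)$ and $r\in\mathbb R^d$. Solve*

$$\min_{x\in L^2(0,1)}\Big\{\int_0^1|x(t)|\,dt:\ |x|\le1\text{ a.e.},\ \int_0^1\varphi(t)x(t)\,dt=r\Big\}.$$

This is the convex formulation of maximum hands-off control [17]. It is Problem 3.1 with $h=0$, $g=i_{\{0\}}$, $Lx=\int\varphi x$, and $f$ equal to the $L^1$ norm plus the indicator of $\{|x|\le1\}$. The mapping $\operatorname{prox}_{\tau f}$ is soft thresholding followed by clipping. Unlike the implementation in [16, Section 7], this splitting keeps the bound on $x$ in $f$, so that the dual space is $\mathbb R^d$.

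The *problem with $n$ cells* is the restriction to functions constant on $n$ equal subintervals, with the $L^2$ inner product. Up to scaling, it is [16, Problem 7.1]. Its operator is obtained by replacing $\varphi$ with its cell averages $\varphi_n$, and has norm at most $\|L\|$. We write $n=\infty$ for Problem 5.1 itself, with $\varphi_\infty=\varphi$ and $1/\infty=0$.

**Assumption 5.2.** (Regular switching) *Problem* 5.1 *has a saddle point $(x^*,v^*)$ for which $p(t)=-\langle\varphi(t),v^*\rangle$ has the following properties. The set $\{|p|=1\}$ consists of points $t_1,\dots,t_J\in(0,1)$, each with $p'(t_i)\ne0$, and $\varphi(t_1),\dots,\varphi(t_J)$ span $\mathbb R^d$.*

In this case $x^*=\operatorname{sgn}p$ on $\{|p|>1\}$ and $x^*=0$ on $\{|p|<1\}$.

**Theorem 5.3.** *Suppose that Assumptions* 3.3 *and* 5.2 *hold, and let $R>0$. There are $n_0$ and $K$ such that, for $n_0\le n\le\infty$, the problem with $n$ cells has a saddle point and the following hold.*

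(i) *If Algorithm* 3.2 *is applied to this problem with $\|z_0\|\le R$, then for all $k\ge1$,*
$$\|x_k-x^*\|_{L^1}+\|v_k-v^*\|\le K\Big(\frac1k+\frac1n\Big),$$
$$F_n(x_k)\le K\Big(\frac1k+\frac1n\Big)^2,\qquad\|w_k\|\le\frac K{\sqrt k}\Big(\frac1k+\frac1n\Big).$$
*Here $F_n$ is the Lagrangian gap at any saddle point of the problem with $n$ cells.*

(ii) *If $n=\infty$ and $x_0$ is Lipschitz, there is $c>0$ such that, for all $k\ge1$,*
$$\|x_k-x^*\|_{L^1}\ge c\,k^{-1},\qquad F_\infty(x_k)\ge c\,k^{-2},\qquad\|w_k\|\ge c\,k^{-3/2}.$$

**Proof.** All constants below are independent of $n$ and $k$. We have $\inf_x\mathcal L(x,v)=-D_n(v)$, where

$$D_n(v)=\int_0^1\big(|\langle\varphi_n(t),v\rangle|-1\big)_+\,dt+\langle r,v\rangle.$$

By the implicit function theorem, for $v$ near $v^*$ the equation $|\langle\varphi(t),v\rangle|=1$ has exactly $J$ roots, which are $C^1$ functions of $v$. Hence $D_\infty$ is $C^2$ near its minimizer $v^*$, and

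$$\nabla^2D_\infty(v^*)=\sum_{i=1}^J\frac{\varphi(t_i)\varphi(t_i)^{\top}}{|p'(t_i)|} \tag{15}$$

is positive definite. On a small closed ball $U$ centered at $v^*$, we therefore have $D_\infty(v)-D_\infty(v^*)\ge c\|v-v^*\|^2$.

On a cell containing no root, $a\mapsto(|a|-1)_+$ is affine on the range of $\langle\varphi,v\rangle$, so averaging does not change the integral. Each of the at most $2J$ other cells contributes an error $O(n^{-2})$. Thus

$$D_n(v)-D_n(v^*)\ge c\|v-v^*\|^2-K/n^2\qquad(v\in U). \tag{16}$$

For $n\ge n_0$, the left side is bounded below by a fixed positive constant on the boundary of $U$. By convexity, the same bound holds outside $U$. Consequently $D_n$ has minimizers, and each minimizer $v_n^*$ satisfies $\|v_n^*-v^*\|\le K/n$. Linear programming duality provides a saddle point $(x_n^*,v_n^*)$ for finite $n$.

These saddle points are uniformly bounded, so Lemma 3.4(i) gives a common $B\ge2$. The ball of radius $B$ about $x_n^*$ contains $\operatorname{dom}f$. Therefore (16) and the bound outside $U$ give (A1) at $(x_n^*,v_n^*)$, with $M$ independent of $n$ and $\varepsilon=K/n^2$.

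To verify (A2), put $p_n=-\langle\varphi_n,v_n^*\rangle$ and $s_n=\big||p_n|-1\big|$. Since $\|p_n-p\|_{L^\infty}\le K/n$, transversality gives

$$|\{s_n\le a\}|\le K(a+1/n)\quad(a>0),\qquad\|x_n^*-x^*\|_{L^1}\le K/n.$$

The function $\xi\mapsto|\xi|-p_n(t)\xi$ on $[-1,1]$ is minimized at $x_n^*(t)$, and its slopes have absolute value at least $s_n(t)$. Hence $F_n(x)\ge\int s_n|x-x_n^*|$ for $x\in\operatorname{dom}f$. Splitting the integral at $s_n=a$ gives

$$\|x-x_n^*\|_{L^1}\le F_n(x)/a+K(a+1/n).$$

Optimizing over $a$, we obtain

$$\tfrac14\|x-x_n^*\|_{L^2}^4\le\|x-x_n^*\|_{L^1}^2\le K\big(F_n(x)+n^{-2}\big). \tag{17}$$

This is (A2) with $q=4$. Theorem 3.7(ii) and (17) prove (i).

For (ii), let $\Pi:\mathbb R\to\mathbb R$ be the scalar proximal mapping, and put $\zeta_k(t)=\tau\langle\varphi(t),\bar v_k\rangle$. Then $x_{k+1}=\Pi(\bar x_k-\zeta_k)$ and

$$\bar x_{k+1}=\big((1-\lambda_k)I+\lambda_k\Pi\big)(\bar x_k-\zeta_k)+(1-\lambda_k)\zeta_k.$$

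The mapping in parentheses is $1$-Lipschitz, since $\Pi$ is nondecreasing and $1$-Lipschitz and $\lambda_k\le2$. Hence

$$\operatorname{Lip}(\bar x_{k+1})\le\operatorname{Lip}(\bar x_k)+\lambda_k\operatorname{Lip}(\zeta_k).$$

As $\{\bar v_k\}$ is bounded, $\operatorname{Lip}(x_k)\le K'k$ for some $K'$ depending also on $x_0$.

The control $x^*$ has a jump of size one at $t_1$. For a sufficiently small $c>0$ and almost every $u\in(0,c/k)$, it follows that

$$|(x_k-x^*)(t_1+u)|+|(x_k-x^*)(t_1-u)|\ge\tfrac12.$$

Integration gives the first lower bound. The second follows from (17), and the third from (13) with $\varepsilon=0$ and $q'=4/3$. □

The next result applies, for instance, to $\varphi(t)=e^{-t\mathsf A}\mathsf b$ when $(\mathsf A,\mathsf b)$ is controllable and $\mathsf A$ is invertible.

**Proposition 5.4.** *Suppose that $\varphi$ is real analytic near $[0,1]$ and that $\langle\varphi(\cdot),v\rangle$ is nonconstant for every $v\ne0$. Then Assumption* 5.2 *holds for almost every $r\in L(\operatorname{dom}f)$.*

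**Proof.** We use three facts about the o-minimal structure $\mathbb R_{\rm an}$ [9]. The number of components in a definable family is bounded. A definable subset of $\mathbb R^d$ is null exactly when its dimension is less than $d$. Definable mappings do not increase dimension.

For each $v$, the function $\mathcal L(\cdot,v)$ has a unique minimizer $x_v$, independent of $r$. Put $\Xi(v)=Lx_v$. Every interior point $r$ of $L(\operatorname{dom}f)$ admits a saddle point, so $r=\Xi(v)$ for some $v$. The mapping $\Xi$ is definable: it is a signed sum of values of an antiderivative of $\varphi$ at the endpoints of the components of $\{\pm\langle\varphi,v\rangle>1\}$.

Let $W$ be the set of $v$ for which $1$ or $-1$ is a critical value or an endpoint value of $\langle\varphi,v\rangle$ on $[0,1]$. This set is closed and definable, and it meets each ray from the origin in finitely many points. Hence $W$ and $\Xi(W)$ are null.

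Outside $W$, the mapping $\Xi$ is $C^1$, and its derivative is the negative of the sum in (15), taken over the roots corresponding to $v$. Its critical values are null by Sard's theorem. Every remaining interior point of $L(\operatorname{dom}f)$ satisfies Assumption 5.2. □

**Remark 5.5.**

- For $n=\infty$, (13) and (17) give the error bound $\|z_k-z^*\|\le K\|w_k\|^{1/3}$. The usual Fejér argument [2] turns this into $\|z_k-z^*\|=O(k^{-1/4})$ and $\|w_k\|=O(k^{-3/4})$. Theorem 5.3 doubles both exponents.
- Under the hypotheses of Theorem 5.3(ii), no admissible alternated inertia changes the three exponents. It can improve only the constants.
- With $n$ cells, $O(n)$ iterations reach the accuracy $O(1/n)$ in $L^1$, however degenerate the discrete linear program may be.

## 6. Conclusions

When the dual space is finite-dimensional, the residual of the last iterate of primal-dual splitting is $O(1/k)$ for almost every right-hand side admitting a saddle point. The slower general rate occurs, but only on a null set. The proof uses growth in the dual variable alone and covers the alternated inertial algorithm. For $L^1$-optimal control with regular switching, it yields mesh-independent bounds, and exact orders for the undiscretized problem with a Lipschitz initial control.

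We have not treated the critical case $\tau\sigma\|L\|^2=1$, which includes Douglas-Rachford splitting. We also do not claim that the bound $O(1/k)$ on the multiplier error in Theorem 5.3 is sharp.
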